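# A network-independent guarantee for Scarf's rule in relief prepositioning under nonnegative demand regressions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relief network design; Moment-based distributionally robust optimization; Conic programming; Approximation algorithms; Random walks

## Abstract

Relief stock must be placed before demand is known, often with only its mean and covariance as a guide. The resulting distributionally robust problem is NP-hard. We prove approximation guarantees under one condition on the moments: the linear regression of each area's demand on the other demands has nonnegative slopes and a nonnegative intercept. Let $\eta$ be the smallest ratio of holding cost to shortage penalty. On every bipartite network, splitting demand in fixed shares and stocking each warehouse by Scarf's rule costs at most $O(\sqrt{\log(2/\eta)})$ times the fully adaptive optimum. The factor does not depend on the network or on the variability of demand. Its order is tight for this rule, and the same upper bound holds for the standard semidefinite approximation. The proof uses random walks to construct one distribution with the prescribed moments that is approximately worst-case for all networks at once. With warehouse setup costs, the best polynomial-time ratio under the same condition is $(1+o(1))\ln(1/\eta)$ as $\eta\to0$, unless P = NP. If correlations are merely positive, fixed shares can lose a factor of order $1/\eta$.

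## 1. Introduction

A relief agency chooses its warehouses and fills them long before a disaster. Once needs are observed, it ships the stock along the available roads. Disasters are too rare for the joint distribution of these needs to be estimated well, and one event usually raises demand in many areas together.

Zhang and Chen (2023) model this situation by fixing the mean and covariance of a nonnegative demand vector and minimizing the worst-case expected cost. They reformulate the model over the copositive cone, solve a semidefinite approximation, and start their search from a plan based on the newsvendor rule of Scarf (1958). The quality of these plans is assessed numerically. Their work leaves a basic question open: can two moments be turned efficiently into a provably good plan on an arbitrary network?

The main difficulty is to bound the optimum from below. Scarf's rule protects each warehouse against the distribution that is worst for that warehouse. These distributions may be incompatible with each other, and flexible shipping may defeat each of them. A guarantee requires one nonnegative demand vector that has exactly the given moments and strains all warehouses, however the stock is shipped.

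We construct such a vector when regressing each demand on the others gives nonnegative slopes and a nonnegative intercept. The inverse covariance matrix then defines a random walk on the demand areas. We let a random number of walks run and make demand proportional to the time they spend in each area.

Let $\eta$ be the smallest holding cost, measured in units of the shortage penalty. Our contributions are as follows, with items 1–3 assuming the regression condition.

1. One distribution is approximately worst-case for every network and every stock vector (Theorem 1).
2. Fixed shares with Scarf's rule, computed by a second-order cone program, are within $O(\sqrt{\log(2/\eta)})$ of the adaptive optimum. The semidefinite approximation of Zhang and Chen satisfies the same bound (Theorem 2). For the rule, this order is tight (Proposition 2).
3. With setup costs, a polynomial-time algorithm has ratio $(1+o(1))\ln(1/\eta)$, and improving the leading constant is NP-hard (Theorem 3).
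4. For fixed shares, neither the condition on slopes nor the condition on intercepts can simply be deleted (Proposition 3). The latter is unnecessary when holding costs are comparable (Proposition 4).
5. Up to constants, the inventory guarantee also holds for completely monotone relative covariances in the plane (Proposition 5). Under the regression condition, it extends to transportation costs and damage scenarios (Proposition 6).

Two settings apply throughout.

1. Ratios refer to total cost, which includes the holding cost of all stock.
2. Roads and warehouses have unlimited capacity.

Section 2 reviews earlier work. Section 3 presents the model and the main results, and Section 4 examines their limits. Section 5 gives the extensions, and Section 6 concludes. The proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $d(S)=\sum_{j\in S}d_j$. The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $\|a\|_C=\sqrt{a^\top Ca}$. Vector inequalities are entrywise. Statements about polynomial time allow an arbitrarily small numerical error.

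## 2. Literature review

### 2.1. Inventory networks under demand uncertainty

Scarf (1958) solved the problem with one location. Govindarajan et al. (2021) studied several locations with known mean and covariance. They obtained a tight bound for two locations and a semidefinite upper bound for nested fulfilment costs.

The closest guarantee is due to Foussoul and Goyal (2024). They generalize Scarf's rule to metric spaces and prove a ratio of $O(\log^4 n)$, which improves to $O(\log n)$ in fixed Euclidean dimension. They assume uncorrelated demands, bounded coefficients of variation and a common holding cost. We allow correlation, unbounded variability, unequal holding costs and networks with no metric structure, and our ratio is independent of $n$. Their objective charges holding cost only on leftover stock, which is a more demanding benchmark, so neither result contains the other.

Fixed assignments with square-root pooling are familiar from location-inventory models (Shen et al., 2003; Atamtürk et al., 2012). Our cone program has this familiar form. What we add is its comparison with the fully adaptive robust optimum. El Housni et al. (2021) made a comparison of this kind for robust facility location in which at most $k$ clients appear.

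### 2.2. Moment problems, conic programming and random walks

The completely positive representation used by Zhang and Chen originates with Natarajan et al. (2011). Yan et al. (2018) applied it to flexibility design. Exact semidefinite formulations exist for certain patterns of partial correlation information (Padmanabhan et al., 2021). Burer et al. (2025) and Unluturk et al. (2026) study semidefinite formulations with inequality constraints on moments. Here the whole covariance matrix is prescribed, and we know of no earlier ratio for the semidefinite approximation of this model.

When only marginal information is given, one distribution can be worst-case, or nearly so, for a whole class of costs (Agrawal et al., 2012; Long et al., 2024). Theorem 1 is an analogue in which correlations are prescribed too.

Our probabilistic tools are classical. Dellacherie et al. (2014) describe the link between inverse M-matrices and Markov chains. The Poisson family of walks is a finite version of the random interlacements of Sznitman (2010). Lyons (1992) used capacity to show that second-moment bounds are tight up to a constant on trees. We also use the capacitary inequality of Maz'ya (2011), in the form known for Dirichlet forms (Fukushima and Uemura, 2003). The new steps are to randomize the intensity of the walks and to use them to round the dual of the network problem.

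## 3. Relief network design with fixed shares

### 3.1. The model

There are $m$ warehouses, $n$ demand areas and a set of roads $\mathcal E\subseteq[m]\times[n]$. Let $\mathcal N(S)$ be the set of warehouses adjacent to a set $S$ of areas. Unmet demand costs one per unit. Stock at warehouse $i$ costs $h_i\in(0,1)$ per unit, and $\eta=\min_i h_i$.

By the max-flow min-cut theorem, the least unmet demand with stock $y$ and demand $d$ is

$$g(y,d)=\max_{S\subseteq[n]}\{d(S)-y(\mathcal N(S))\}.\tag{1}$$

Let $\mathcal F$ be the set of distributions on $\mathbb R^n_+$ with mean $\mu>0$ and positive definite covariance matrix $C$. The inventory problem is

$$\mathrm{OPT}=\min_{y\ge0}\{h^\top y+L(y)\},\qquad L(y)=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[g(y,\tilde d)].\tag{2}$$

In the location problem, warehouse $i$ can hold stock only if a setup cost $f_i\ge0$ is paid. Its value is denoted by $\mathrm{OPT}_f$. This is Model (2) of Zhang and Chen, with their risk parameter absorbed into $f$ and $h$.

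Since $g(y,d)\ge(\mathbf 1^\top d-\mathbf 1^\top y)^+\ge\eta(\mathbf 1^\top d-\mathbf 1^\top y)$, a nonempty $\mathcal F$ gives

$$\eta\,\mathbf 1^\top\mu\le \mathrm{OPT}\le \mathrm{OPT}_f\le\mathbf 1^\top\mu.\tag{3}$$

Stocking nothing therefore has ratio at most $1/\eta$.

Put $Q=C^{-1}$. The best affine predictor of $\tilde d_j$ from the other demands is

$$\frac{(Q\mu)_j}{Q_{jj}}-\sum_{k\ne j}\frac{Q_{jk}}{Q_{jj}}\tilde d_k .$$

Our condition says that this predictor never turns nonnegative observations into a negative forecast.

**Assumption 1** (*Nonnegative regressions*). $Q_{jk}\le0$ for $j\neq k$, and $Q\mu\ge0$.

Define the relative covariance matrix $K$ by $K_{jk}=C_{jk}/(\mu_j\mu_k)$. Assumption 1 holds exactly when $A=K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. It covers the following cases.

- Demands are uncorrelated, with arbitrary positive means and variances.
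- Demands have a common coefficient of variation and a common correlation $\rho\in[0,1)$. These are the nominal moments in both the synthetic and the earthquake experiments of Zhang and Chen.
- Correlation is hierarchical, in the sense that $K$ is *strictly ultrametric*: it is symmetric and nonnegative, $K_{jk}\ge\min\{K_{jl},K_{lk}\}$ for all $j,k,l$, and $K_{jj}>K_{jk}$ for $k\ne j$. Martínez et al. (1994) proved that such a matrix has a positive definite inverse with the required signs.

### 3.2. A second-order cone approximation

A *fixed-share plan* sends a fraction $x_{ij}$ of the demand of area $j$ to warehouse $i$ and leaves a fraction $x_{0j}$ unserved. The shares lie in

$$X=\Big\{x\ge0:\ x_{0j}+\sum_{i\in[m]}x_{ij}=1\ \ \forall j,\quad x_{ij}=0\text{ for }i\in[m],\ (i,j)\notin\mathcal E\Big\}.$$

Nothing is rerouted. With $x_i=(x_{ij})_j$, the plan's shortage is the right side of

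$$g(y,d)\le x_0^\top d+\sum_{i\in[m]}(x_i^\top d-y_i)^+.\tag{4}$$

Inequality (4) remains true if the shares of an area sum to more than one.

**Lemma 1** (*Scarf, 1958*). *For $\mathbb P\in\mathcal F$, $a\in\mathbb R^n$ and $t\in\mathbb R$,*

$$\mathbb E_{\mathbb P}(a^\top\tilde d-t)^+\le b(a,t):=\tfrac12\Big(\sqrt{\|a\|_C^2+(t-\mu^\top a)^2}-(t-\mu^\top a)\Big).$$

*The minimum over $t$ of $h_it+b(a,t)$ equals $h_i\mu^\top a+\sqrt{h_i(1-h_i)}\,\|a\|_C$ and is attained at*

$$t=\mu^\top a+\frac{1-2h_i}{2\sqrt{h_i(1-h_i)}}\,\|a\|_C.\tag{5}$$

The function $b$ is jointly convex and positively homogeneous. Applying it to (4) gives the second-order cone program

$$\text{(SC)}\qquad\min_{y\ge0}\{h^\top y+B(y)\},\qquad B(y)=\min_{x\in X}\Big\{\mu^\top x_0+\sum_{i\in[m]}b(x_i,y_i)\Big\}.$$

At an optimum, warehouse $i$ holds the positive part of Scarf's quantity (5) with $a=x_i$.

Let $L_{\rm SDP}(y)$ be the bound on $L(y)$ that Zhang and Chen compute. It replaces the copositive cone in their Proposition 2 by sums of positive semidefinite and entrywise nonnegative matrices. Appendix A.1 states its dual explicitly.

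**Proposition 1** (*Ordering*). *If $\mathcal F\neq\emptyset$, then $L(y)\le L_{\rm SDP}(y)\le B(y)$ for all $y\ge0$.*

### 3.3. A universal demand distribution

Suppose Assumption 1 holds, and put $\kappa=A\mathbf 1\ge0$. Consider the continuous-time walk on $[n]$ that jumps from $j$ to $k$ at rate $-A_{jk}$ and dies at $j$ at rate $\kappa_j$. Let $P_j$ be its law when started at $j$, and let $\nu=\sum_j\kappa_jP_j$. For $\epsilon\in(0,1)$, set

$$M=\ln(e/\epsilon),\qquad \Gamma=2+\sqrt{8M}.$$

The distribution $\mathbb P_\epsilon$ is generated in three steps.

1. Draw $U$ uniformly from $(0,1)$, and put $\Lambda=2M\max\{U,\epsilon\}$.
2. Draw a Poisson family of walks with intensity $\Lambda\nu$. Let $\ell_j$ be their total time at area $j$.
3. Put $\tilde d_j=\mu_j\ell_j/\Lambda$.

A small $U$ concentrates demand along a few trajectories, and a large $U$ spreads it out. The construction does not use the roads.

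**Theorem 1** (*Universal distribution*). *Under Assumption 1, $\mathbb P_\epsilon\in\mathcal F$. For every bipartite network on the $n$ areas and every $y\ge0$,*

$$L(\Gamma y)\le B(\Gamma y)\le\Gamma\Big(\mathbb E_{\mathbb P_\epsilon}[g(y,\tilde d)]+\epsilon\,\mathbf 1^\top y\Big).\tag{6}$$

Thus a stock vector that performs well against $\mathbb P_\epsilon$ performs well against all of $\mathcal F$ once it is enlarged by $\Gamma$. Fixed shares suffice to operate the enlarged stock.

**Theorem 2** (*Scarf's rule on a network*). *Under Assumption 1, the value of* (SC) *is at most $\gamma\cdot\mathrm{OPT}$, where*

$$\gamma=\tfrac54\Big(2+\sqrt{8\ln(4e/\eta)}\Big).$$

*Hence an optimal fixed-share plan of* (SC) *has worst-case expected cost at most $\gamma\cdot\mathrm{OPT}$. With optimal shipping, so does every minimizer of $h^\top y+L_{\rm SDP}(y)$.*

We have not optimized the constants. As $\eta$ falls from $0.05$ to $0.001$, $\gamma$ rises from about 10.7 to 13.3, while the elementary ratio $1/\eta$ rises from 20 to 1000.

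### 3.4. Choosing the warehouses

Homogeneity of $b$ allows us to treat setup costs by the standard randomized rounding for covering problems. Put

$$\alpha=2+\ln^{1/4}(1/\eta),\qquad R=\frac{\ln(1/\eta)}{1-(1+\ln\alpha)/\alpha}.$$

**Algorithm 1** (*Location and stocking*).

1. Minimize $Rf^\top z+\alpha\big[h^\top y+\mu^\top x_0+\sum_i b(x_i,y_i)\big]$ subject to $x\in X$, $y\ge0$ and $x_{ij}\le z_i$ for $i\in[m]$, $j\in[n]$.
2. Open each warehouse $i$ independently with probability $p_i=\min\{1,Rz_i\}$.
3. Stock $\alpha y_i/p_i$ at each open warehouse.

**Theorem 3** (*Approximability of the location problem*). *Under Assumption 1, Algorithm 1 can be derandomized in polynomial time and then has ratio at most*

$$1+\max\{R,\alpha\gamma\}=(1+o(1))\ln(1/\eta)\qquad(\eta\to0).$$

*For every $\delta>0$ and every sufficiently small fixed rational $\eta$, achieving ratio $(1-\delta)\ln(1/\eta)$ is NP-hard, even with $\mu=\mathbf 1$ and $C=I$.*

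## 4. Worst-case study

The square root of the logarithm is needed both for the rule and for any universal distribution.

**Proposition 2** (*Tightness*).

*(i) For each integer $k\ge1$, there is an instance satisfying Assumption 1, with all $h_i=4^{-k}$, in which the optimal stock of* (SC) *has holding cost at least $\sqrt k\cdot\mathrm{OPT}/17$.*

*(ii) Consider one warehouse serving one area with mean and variance one. Suppose some distribution in $\mathcal F$, used in place of $\mathbb P_\epsilon$, and some $\Gamma\ge1$ give the bound on $L(\Gamma y)$ in (6) for all $y\geq 0$. Then $\Gamma^2\ge\ln(1/\epsilon)/12$.*

Both halves of Assumption 1 matter. The next result concerns the true worst-case cost of fixed-share plans with arbitrary stock. Write $H=\max_ih_i/\eta$.

**Proposition 3** (*Role of the signs*).

*(i) For each integer $k\ge2$, there is an instance with all $h_i=\eta=1/k$, all correlations positive and $Q\mu>0$, in which every fixed-share plan costs at least $\mathrm{OPT}/(5\eta)$.*

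*(ii) For each $H\ge2$, there is an instance with $\eta=H^{-2}$ and $Q_{jk}\le0$ for $j\ne k$, in which every fixed-share plan costs at least $H\cdot\mathrm{OPT}/4$.*

By (3), the fixed-share plans in part (i) are within a constant factor of stocking nothing. The value of flexible shipping therefore depends on the signs of the partial correlations, even when all ordinary correlations are positive.

## 5. Extensions

### 5.1. Arbitrary means

When holding costs are comparable, the intercept condition can be removed by making fuller use of $\tilde d\ge0$. Define

$$b'(a,t)=\min_{r\ge0}\{\mu^\top r+b(a-r,t)\}.$$

This still bounds $\mathbb E(a^\top\tilde d-t)^+$, because $r^\top\tilde d\ge0$. Let $B'$ be $B$ with $b'$ in place of $b$. It is again representable by second-order cones.

**Proposition 4** (*Nonnegative slopes only*). *Suppose $Q_{jk}\le0$ for $j\ne k$, and let $\mu>0$ be arbitrary. Then $\mathcal F\ne\emptyset$, $L\le L_{\rm SDP}\le B'$, and*

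$$\min_{y\ge0}\{h^\top y+B'(y)\}\le\Big(H+1+4\sqrt{2\lceil\log_2(4/\eta)\rceil}\Big)\mathrm{OPT}.$$

By Proposition 3(ii), linear dependence on $H$ is unavoidable for fixed shares.

### 5.2. Correlation that decays with distance

Let area $j$ lie at $p_j\in\mathbb R^2$. Suppose that, for a finite measure $\pi$ on $[0,\infty)$,

$$K_{jk}=\int e^{-s|p_j-p_k|}\,\pi(ds).\tag{7}$$

These are the completely monotone kernels. They describe a common coefficient of variation with, for example, exponential or power-law decay of correlation. We keep $K$ positive definite but do not impose Assumption 1.

**Proposition 5** (*Planar covariances*). *Under (7), for each $\epsilon\in(0,1)$ there is a distribution in $\mathcal F$ for which (6) holds on every network with $56\Gamma$ in place of $\Gamma$. Hence Theorem 2 and the algorithmic part of Theorem 3 hold with $56\gamma$ in place of $\gamma$.*

### 5.3. Transportation costs and damage

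Zhang and Chen name transportation costs and damaged stock as directions for future work. To include both, consider finitely many scenarios $\omega$ with known probabilities $\pi_\omega$. Each has its own roads, unit transportation costs in $[0,1]$, surviving stock fractions $\rho_\omega\in[0,1]^m$, and conditional mean and covariance. The scenario is observed before shipping, and the adversary chooses each conditional distribution.

**Proposition 6** (*Transportation and damage*). *If the moments of every scenario satisfy Assumption 1, a second-order cone program of polynomial size gives a $2\gamma$-approximate stock vector for this inventory problem.*

Shipping here is by minimum-cost flow, and no triangle inequality is needed.

## 6. Conclusion

Under nonnegative demand regressions, one random-walk distribution certifies Scarf's rule and the usual semidefinite approximation on every bipartite network. The loss depends only on the ratio of holding cost to penalty. The same argument, combined with rounding, determines the approximability of the location problem to first order.

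Proposition 2 does not rule out a better algorithm for the inventory problem. It remains open whether that problem has a constant-factor approximation under Assumption 1, and whether the semidefinite approximation already provides one.

## Appendix A. Proofs

### A.1. Duality and proof of Proposition 1

Define the ellipsoid

$$\mathcal Z=\{(q,\phi)\in\mathbb R\times\mathbb R^n:\ (\phi-q\mu)^\top Q(\phi-q\mu)\le q(1-q)\}.$$

With $w=\phi-q\mu$, its inequality reads $w^\top Qw+(q-\frac12)^2\le\frac14$. Maximizing a linear function over it gives $b(a,t)=\max_{\mathcal Z}(a^\top\phi-qt)$. The minimax theorem then yields

$$B(y)=\max_{(q_i,\phi_i)\in\mathcal Z,\ i\in[m]}\Big\{\sum_j\min\Big(\mu_j,\min_{i\in\mathcal N(j)}\phi_{ij}\Big)-\sum_iq_iy_i\Big\}.\tag{8}$$

We next describe $L_{\rm SDP}$. The minimization of Zhang and Chen is strictly feasible. Indeed, in their notation, set $\Xi=I$, $\theta=\mathbf 1$ and the other multipliers to zero, except for a large $\tau$. The constrained matrix is then positive definite. By conic duality,

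$$L_{\rm SDP}(y)=\max\Big\{\sum_j\langle D_j,v_j\rangle-\sum_iy_i\langle o,u_i\rangle\Big\}.$$

The maximum is over Euclidean vectors $o,D_j,u_i,v_j$ such that

$$\|o\|=1,\quad\langle o,D_j\rangle=\mu_j,\quad\langle D_j,D_k\rangle=C_{jk}+\mu_j\mu_k,\quad\|u_i\|^2=\langle o,u_i\rangle,\quad\|v_j\|^2=\langle o,v_j\rangle.$$

In addition, these vectors and the slacks $o-u_i$, $o-v_j$ and $u_i-v_j$ for $(i,j)\in\mathcal E$ must have pairwise nonnegative inner products.

Given $\mathbb P\in\mathcal F$, let $S$ attain (1). In $L^2(\mathbb P)$, take $o=1$, $D_j=\tilde d_j$, $v_j=1\{j\in S\}$ and $u_i=1\{i\in\mathcal N(S)\}$. These vectors are feasible, so $L\le L_{\rm SDP}$.

Now take any feasible vectors, and put $q_i=\langle o,u_i\rangle$ and $\phi_{ij}=\langle D_j,u_i\rangle$. The vector $u_i-q_io$ has squared norm $q_i(1-q_i)$. Its projection on the span of the vectors $D_j-\mu_jo$ has squared norm $(\phi_i-q_i\mu)^\top Q(\phi_i-q_i\mu)$. Hence $(q_i,\phi_i)\in\mathcal Z$. The slack conditions give $\langle D_j,v_j\rangle\le\mu_j$ and $\langle D_j,v_j\rangle\le\phi_{ij}$ for $i\in\mathcal N(j)$. By (8), $L_{\rm SDP}\le B$. For later use, the slack conditions also give $\phi_i\le\mu$. ∎

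### A.2. Facts about the walks

Let $A$ be any positive definite matrix with nonpositive off-diagonal entries and $\kappa=A\mathbf 1\ge0$. Put $K=A^{-1}$, define $\nu$ as in Section 3.3, and let $\operatorname{cap}(S)=\nu(\text{the walk visits }S)$. The following facts are classical, and we include their proofs.

**Lemma 2.**

*(a) The total occupation vector of a Poisson family with intensity $\Lambda\nu$ has mean $\Lambda\mathbf 1$ and covariance $2\Lambda K$. The family visits $S$ with probability at most $\Lambda\operatorname{cap}(S)$.*

*(b) If $\varphi\ge t\ge0$ on $S$, then $t^2\operatorname{cap}(S)\le\varphi^\top A\varphi$.*

*(c) For every $\varphi\in\mathbb R^n$, $\int_0^\infty t\operatorname{cap}(\{\varphi>t\})\,dt\le2\varphi^\top A\varphi$.*

*Proof.* (a) The transition matrix of the walk is $e^{-tA}$, whose integral is $K$. The occupation times of one walk started at $l$ therefore satisfy $E_l[\ell_j]=K_{lj}$. The Markov property gives $E_l[\ell_j\ell_k]=K_{lj}K_{jk}+K_{lk}K_{kj}$. Since $\kappa^\top K=\mathbf 1^\top$, the integrals of $\ell_j$ and $\ell_j\ell_k$ under $\nu$ are $1$ and $2K_{jk}$. The moment formulas for Poisson sums give the first claim. The expected number of walks visiting $S$ is $\Lambda\operatorname{cap}(S)$, which gives the second.

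(b) Let $e_S(j)=P_j(\text{the walk visits }S)$. Conditioning on the first jump shows that $Ae_S$ vanishes off $S$. For $j\in S$,

$$(Ae_S)_j=\kappa_j-\sum_{k\ne j}A_{jk}(1-e_S(k))\ge0.$$

Also $\mathbf 1^\top Ae_S=\kappa^\top e_S=\operatorname{cap}(S)$. Consequently

$$e_{S'}^\top Ae_S=\operatorname{cap}(S)\ \text{ if }S\subseteq S',\qquad\varphi^\top Ae_S\ge t\operatorname{cap}(S)\ \text{ if }\varphi\ge t\text{ on }S.\tag{9}$$

The Cauchy–Schwarz inequality now proves (b).

(c) Call the integral $J$, and put $w=\int_0^\infty e_{\{\varphi>t\}}\,dt$. By (9), $\varphi^\top Aw\ge J$ and

$$w^\top Aw=\int_0^\infty\!\!\int_0^\infty\operatorname{cap}(\{\varphi>\max(s,t)\})\,ds\,dt=2J.$$

Thus $J^2\le2J\,\varphi^\top A\varphi$. ∎

### A.3. Proofs of Theorems 1 and 2

*Moments.* By Lemma 2(a), $\mathbb E[\tilde d\mid U]=\mu$ and $\operatorname{Cov}(\tilde d\mid U)=2C/\Lambda$. Since $\mathbb E[1/\max\{U,\epsilon\}]=1+\ln(1/\epsilon)=M$, we have $\mathbb E[2/\Lambda]=1$. Hence $\mathbb P_\epsilon\in\mathcal F$.

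*A hitting estimate.* We claim that, for all $q\ge0$ and $\varphi\in\mathbb R^n$,

$$\Pr\big(\exists j:\ \tilde d_j>0\text{ and }q+\varphi_j>\Gamma U\big)\le\epsilon+\tfrac12\big(q+\varphi^\top A\varphi\big).\tag{10}$$

The values $U\le\max\{q/2,\epsilon\}$ contribute at most $\epsilon+q/2$. For a larger value $U=u$, we have $\Lambda=2Mu$ and $q<2u$. The event then requires a visit to $\{\varphi>\sqrt{8M}\,u\}$. By Lemma 2(a) and (c), these values contribute at most

$$\int_0^\infty2Mu\operatorname{cap}(\{\varphi>\sqrt{8M}\,u\})\,du=\frac14\int_0^\infty t\operatorname{cap}(\{\varphi>t\})\,dt\le\frac12\varphi^\top A\varphi.$$

This proves (10).

*Rounding the dual.* Let $(q_i,\phi_i)_{i\in[m]}$ attain (8) for the stock $\Gamma y$. Put

$$\varphi_{ij}=\frac{\phi_{ij}}{\mu_j}-q_i,\qquad\lambda_j=\min\Big(1,\min_{i\in\mathcal N(j)}(q_i+\varphi_{ij})\Big).$$

Then $\varphi_i^\top A\varphi_i\le q_i$ and $B(\Gamma y)=\sum_j\mu_j\lambda_j-\Gamma\sum_iq_iy_i$. Define the random set

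$$S=\{j:\ \tilde d_j>0,\ \lambda_j>\Gamma U\}.$$

Because $\mathbb E[\tilde d_j\mid U]=\mu_j$, we have $\mathbb E[\tilde d(S)]=\sum_j\mu_j\lambda_j^+/\Gamma$. If $i\in\mathcal N(S)$, the event in (10) occurs for $(q_i,\varphi_i)$. Hence $\Pr(i\in\mathcal N(S))\le q_i+\epsilon$. Using $S$ in (1) gives

$$\mathbb E_{\mathbb P_\epsilon}[g(y,\tilde d)]\ge\frac1\Gamma\sum_j\mu_j\lambda_j-\sum_i(q_i+\epsilon)y_i=\frac{B(\Gamma y)}\Gamma-\epsilon\,\mathbf 1^\top y.$$

With Proposition 1, this proves Theorem 1.

For Theorem 2, let $y^*$ solve (2) and take $\epsilon=\eta/4$. Then

$$h^\top(\Gamma y^*)+B(\Gamma y^*)\le\Gamma\big(h^\top y^*+L(y^*)+\epsilon\mathbf 1^\top y^*\big)\le\tfrac54\Gamma\cdot\mathrm{OPT}.$$

The claims about the two plans follow from (4), Lemma 1 and Proposition 1. ∎

### A.4. Proof of Theorem 3

*Algorithm.* Apply Theorem 2 to the warehouses opened by an optimal design. This shows that the program in Step 1 has value $W\le\max\{R,\alpha\gamma\}\mathrm{OPT}_f$.

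Discard warehouses with $p_i=0$, which have $x_i=0$. Put $t=R\ln\alpha$, and define the multilinear function

$$\Phi(Z)=\alpha\mu^\top x_0+\sum_iZ_i\Big[f_i+\frac\alpha{p_i}\big(h_iy_i+b(x_i,y_i)\big)\Big]+\sum_j\mu_je^{t(1/\alpha-x_{0j})}\prod_i\big(1-Z_i+Z_ie^{-tx_{ij}/p_i}\big).$$

Let $Z$ be the indicator vector of the open warehouses, and use the shares $\alpha x_0$ and $\alpha Z_ix_i/p_i$. If the shares of area $j$ sum to less than one, abandon it at an additional cost of at most $\mu_j$. In that case the $j$th term of the last sum exceeds $\mu_j$. By (4) and homogeneity, the design costs at most $\Phi(Z)$.

We claim that

$$1-p_i+p_ie^{-tx_{ij}/p_i}\le e^{-R(1-1/\alpha)x_{ij}}.$$

For $p_i=1$, this follows from $\ln\alpha\ge1-1/\alpha$, which bounds the factor $e^{-tx_{0j}}$ in the same way. For $p_i<1$, the number $s=Rx_{ij}/p_i$ lies in $[0,1]$. Concavity gives $1-\alpha^{-s}\ge s(1-1/\alpha)$, and the claim follows.

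Since the original shares sum to one, the last sum in $\Phi(p)$ is at most

$$\mathbf 1^\top\mu\cdot\exp\big(R(\ln\alpha)/\alpha-R(1-1/\alpha)\big)=\eta\,\mathbf 1^\top\mu.$$

By (3), $\Phi(p)\le W+\mathrm{OPT}_f$. Finally, move the fractional coordinates of $p$ to $0$ or $1$, one at a time, without increasing $\Phi$.

*Hardness.* For all sufficiently large fixed $D$, set cover with sets of size at most $D$ is NP-hard to approximate within $\ln D-O(\ln\ln D)$ (Trevisan, 2001). Take $D=\lfloor1/(\eta\ln(1/\eta))\rfloor$. Let the sets be warehouses and the elements be areas, with $f_i=1$, $h_i=\eta$, $\mu=\mathbf 1$ and $C=I$.

By Lemma 1, a cover with $k$ sets gives a design of cost at most $k(1+\eta D+\sqrt{\eta D})=(1+o(1))k$. Conversely, every open warehouse and every uncovered area costs at least one. A design of cost $c$ therefore gives a cover with at most $c$ sets. Since $\ln D=(1-o(1))\ln(1/\eta)$, the result follows. ∎

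### A.5. Proof of Proposition 2

(i) Put $N=4^k=1/\eta$. The areas are $(l,r)\in[k]\times[N]$, with means $2^l$. For $\delta\in(0,1]$, set

$$K_{(l,r),(l',r')}=N\,1\{r=r'\}+\delta\,1\{(l,r)=(l',r')\}.$$

This matrix is strictly ultrametric. Divide level $l$ into $N/4^l$ groups of $4^l$ areas, each group served only by its own warehouse.

By Lemma 1, the part of (SC) for a level-$l$ group with shares $a$ reduces to

$$2^l\,\mathbf 1^\top\big(\mathbf 1-(1-\eta)a\big)+2^l\sqrt{\eta(1-\eta)(N+\delta)}\,\|a\|_2.$$

At $a=\mathbf 1$, each partial derivative is at most $1-2^l(1-\eta)<0$. By convexity, $a=\mathbf 1$ is the unique minimizer. Formula (5) gives stock at least $4^lN/4$. The total holding cost is thus at least $kN/4$.

For comparison, stock $4^lt$ at each level-$l$ warehouse, at total holding cost $kt$. Write $\xi_{l,r}=\tilde d_{l,r}/2^l$ and $Y=\sum_r\xi_{1,r}$. Under every distribution in $\mathcal F$, we have $\mathbb E(\xi_{l,r}-\xi_{1,r})^2\le2\delta$. Replacing each $\xi_{l,r}$ by $\xi_{1,r}$ therefore changes the expected shortage by $o(1)$ as $\delta\to0$. After the replacement, the shortage is at most

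$$\sum_l2^lY\,1\{Y>2^lt\}\le2Y^2/t.$$

Since $\mathbb EY^2=2N^2+N\delta$, the choice $t=2N/\sqrt k$ gives $\mathrm{OPT}\le4N\sqrt k+o(1)$. Take $\delta$ small.

(ii) For $y\ge1$, put mass $1/(1+(2y-1)^2)$ at $2y$ and the rest at $1-1/(2y-1)$. This distribution lies in $\mathcal F$ and shows that $L(y)\ge1/(4y)$. The proposed universal distribution must then satisfy

$$\mathbb E(\tilde d-y)^+\ge\frac1{4\Gamma^2y}-\epsilon y\qquad(y\ge1).$$

The integral of the left side over $y\ge0$ is $\mathbb E\tilde d^2/2=1$. Integrating over $[1,\epsilon^{-1/2}]$ gives $1\ge\ln(1/\epsilon)/(8\Gamma^2)-\frac12$. ∎

### A.6. Proof of Proposition 3

Let $\zeta$ equal $1+1/\eta$ with probability $\eta/(1+\eta)$ and zero otherwise. It has mean one and variance $1/\eta$, and

$$\eta y+\mathbb E(s\zeta-y)^+\ge s\qquad(s,y\ge0).\tag{11}$$

Below, the variables $\zeta_i$ are copies of $\zeta$, the variables $\chi$ are standard exponentials, and all are independent. In each part, $(\mu,C)$ is defined by a reference distribution.

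(i) Take $m=k^2$ warehouses. For each $(i,i')\in[m]^2$, create an area served by $i$ and $i'$, with reference demand

$$\tilde d_{ii'}=\zeta_i+\zeta_{i'}+\delta(\chi_{ii'}+\chi_0).$$

The matrix $C$ is positive definite, has positive entries and has constant row sums. The mean is constant, so $Q\mu>0$.

Under fixed shares, the load of warehouse $i$ is at least $\zeta_i\,\mathbf 1^\top x_i$. By (11), every unit of share costs at least one, as does every abandoned unit. The plan costs at least $m^2$.

Under any distribution in $\mathcal F$, put $\zeta_i'=\tilde d_{ii}/2\ge0$. The residual $\tilde d_{ii'}-\zeta'_i-\zeta'_{i'}$ has second moment $O(\delta^2)$. At area $(i,i')$, serve $\zeta'_i$ from warehouse $i'$ and $\zeta'_{i'}$ from warehouse $i$. Every warehouse then has load $2\sum_i\zeta_i'$. As $\delta\to0$, Lemma 1 gives

$$\mathrm{OPT}\le2m(\eta m+\sqrt m)+o(1)=4\eta m^2+o(1).$$

(ii) Take $N$ pairs of areas, with reference demands $\tilde d_i=\zeta_i$ and $\tilde d'_i=\zeta_i+H+\delta\chi_i$. The covariance consists of $2\times2$ blocks with positive entries, so $Q$ has the stated signs. A central warehouse with holding cost $1/H$ serves all areas. Each primed area also has its own warehouse, with holding cost $\eta=H^{-2}$.

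Every unit of share of a primed area costs at least one. For the local warehouse this is (11). The central warehouse costs at least $1/H$ times its mean load, and each primed mean exceeds $H$. Abandoning costs more still. Hence fixed shares cost at least $N$.

An adaptive plan stocks $H$ at each local warehouse and sends the load $2\sum_i\tilde d_i$ to the centre. Under every distribution in $\mathcal F$, the residual $\tilde d_i'-\tilde d_i-H$ has second moment $2\delta^2$. By Lemma 1,

$$\mathrm{OPT}\le3N/H+2\sqrt{NH}+\sqrt2\,\delta N.$$

Take $N$ large and $\delta$ small. ∎

### A.7. Proof of Proposition 4

*Construction.* Put $T=\lceil\log_2(4/\eta)\rceil$ and $\theta=(2T)^{-1/2}\le\frac12$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\psi=C\mathbf 1>0$. In this proof, let

$$A=\operatorname{Diag}(\psi)\,Q\operatorname{Diag}(\psi).$$

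Then $A\mathbf 1=\psi>0$, and Lemma 2 applies to every principal submatrix of $A$.

For $k\in\mathbb Z$, let $V_k=\{j:\mu_j>2^k\psi_j\}$. Let $K_k$ be the inverse of $A_{V_kV_k}$, padded with zeros. For the finitely many $k$ with $V_k\ne V_{k+T}$, draw independent Poisson families for $A_{V_kV_k}$ with $\Lambda=4^k$. Denote their occupation vectors by $\ell^k$, and put $\Pi_k=I-K_{k+T}A$.

Write $V=V_{k+T}$. The matrix $\Pi_k$ leaves the coordinates outside $V$ unchanged and replaces the rest by applying $-A_{VV}^{-1}A_{VV^c}$ to them. Hence $\Pi_k\ge0$. Also $\Pi_k\mathbf 1=\mathbf 1-K_{k+T}\psi\le\mathbf 1$. The identities $K_{k+T}AK_k=K_{k+T}AK_{k+T}=K_{k+T}$ give

$$\Pi_kK_k\Pi_k^\top=K_k-K_{k+T}.$$

Define $Y=\theta\sum_k2^{-k}\Pi_k\ell^k\ge0$. By Lemma 2(a) and telescoping,

$$\operatorname{Cov}(Y)=2\theta^2\sum_k(K_k-K_{k+T})=2\theta^2TA^{-1}=A^{-1},\qquad\mathbb EY_j\le\theta\sum_{k:\,j\in V_k}2^k\le\frac{\mu_j}{\psi_j}.$$

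Thus $\tilde d=\mu+\psi\circ(Y-\mathbb EY)$ satisfies $\tilde d\ge\psi\circ Y\ge0$, and its distribution lies in $\mathcal F$.

*Duality.* Passing from $b$ to $b'$ adds the constraints $\phi_i\le\mu$ to (8). Appendix A.1 therefore gives $L\le L_{\rm SDP}\le B'$. Adding $h^\top y$ and minimizing over $y\ge0$ replaces the terms in $y$ by the constraints $q_i\le h_i$.

Take a maximizer of the resulting problem. Put $w_i=\phi_i-q_i\mu$, so that $w_i\le\mu$ and $w_i^\top Qw_i\le h_i$. Let

$$\lambda_j=\min\Big(\mu_j,\min_{i\in\mathcal N(j)}w_{ij}\Big),\qquad J=\{j:\lambda_j>\eta\mu_j\}.$$

Then

$$\min_{y\ge0}\{h^\top y+B'(y)\}\le(H+1)\eta\,\mathbf 1^\top\mu+\lambda(J).\tag{12}$$

*Rounding.* Partition $J$ into the sets $J_k=\{j\in J:2^{k+1}<\lambda_j/\psi_j\le2^{k+2}\}$. The choice of $T$ ensures that $J_k\subseteq V_k\setminus V_{k+T}$. Let $S=\bigcup_k\{j\in J_k:\ell^k_j>0\}$. For $j\in J_k$,

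$$\mathbb E[\tilde d_j1\{j\in S\}]\ge\theta2^{-k}\psi_j\,\mathbb E\ell_j^k=\theta2^k\psi_j\ge\theta\lambda_j/4.$$

Fix a warehouse $i$. Put $\varphi_j=w_{ij}/\psi_j$ and $\varphi^k_j=\min\{(\varphi_j-2^k)^+,2^k\}$. The vector $\varphi^k$ vanishes off $V_k$ and equals $2^k$ on the areas of $J_k$ adjacent to $i$. Lemma 2(a) and (b) give

$$\Pr(i\in\mathcal N(S))\le\sum_k(\varphi^k)^\top A\varphi^k\le\varphi^\top A\varphi\le h_i.$$

For the middle inequality, expand

$$\varphi^\top A\varphi=\sum_{j<l}(-A_{jl})(\varphi_j-\varphi_l)^2+\sum_j\psi_j\varphi_j^2,$$

and use $\sum_k|\varphi_j^k-\varphi_l^k|\le|\varphi_j-\varphi_l|$ and $\sum_k\varphi^k_j\le|\varphi_j|$.

By (1), every $y\ge0$ now satisfies $h^\top y+L(y)\ge\mathbb E[\tilde d(S)]\ge\theta\lambda(J)/4$. Combining this with (3) and (12) proves the result. ∎

### A.8. Proof of Proposition 5

Let lines arrive in the plane as a stationary isotropic Poisson process. Normalize it so that the number meeting a convex set by time $s$ has mean $s/2$ times its perimeter. Put $G^s_{jk}=1$ if $p_j$ and $p_k$ lie in the same cell at time $s$, and $G^s_{jk}=0$ otherwise. Then $K^s:=\mathbb EG^s$ has entries $e^{-s|p_j-p_k|}$, so $G=\int G^s\pi(ds)$ has mean $K$.

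The partitions are nested, which gives $G_{jk}\ge\min\{G_{jl},G_{lk}\}$. Identify $j$ and $k$ whenever $G_{jk}=G_{jj}$. The resulting matrix is strictly ultrametric.

Given the lines, apply the construction of Section 3.3 to this matrix, with $U$ independent of the lines. Give identified areas the same relative demand $\tilde d_j/\mu_j$. Then $\mathbb E[\tilde d\mid U,\text{lines}]=\mu$, and the relative covariance is $\mathbb EG=K$. The distribution therefore lies in $\mathcal F$.

To extend (10), fix $\varphi$ and put $w=K^{-1}\varphi$ and $\varphi^s=K^sw$. On each occupied cell at time $s$, let $\bar\varphi^s$ be the maximum of $|\varphi^s_j|$ over the areas in that cell. The vector $\bar\varphi=\int\bar\varphi^s\pi(ds)$ dominates $\varphi$ and is constant on identified areas. Its quadratic form in the inverse of the reduced matrix is

$$\sup_v\{2v^\top\bar\varphi-v^\top Gv\}\le\int\sum_{\text{cells}}(\bar\varphi^s_{\rm cell})^2\,\pi(ds).\tag{13}$$

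The inequality follows by taking the supremum inside the integral.

For $s>0$, tile the plane by squares of side $1/s$. Let $P$ contain one area maximizing $|\varphi_j^s|$ from each occupied square. A square meets a Poisson number $Z$ of lines with mean two. It meets at most $1+Z(Z+1)/2$ cells, and this bound has mean five. The row sums of $K^s_{PP}$ are at most $1+\sum_{r\ge1}8re^{-(r-1)}<22$. Hence

$$\mathbb E\sum_{\text{cells}}(\bar\varphi^s_{\rm cell})^2\le5\sum_{j\in P}(K^sw)_j^2\le5\,\|K^s_{PP}\|\,w^\top K^sw\le110\,w^\top K^sw.$$

For $s=0$, the sum over cells equals $w^\top K^0w$. The left side of (13) thus has expectation at most $110\,\varphi^\top K^{-1}\varphi$.

Apply (10) to $\bar\varphi$ conditionally on the lines. Whenever $\varphi^\top K^{-1}\varphi\le q$, the event in (10) has probability at most $\epsilon+56q$. The rounding in Appendix A.3, applied to a maximizer for the stock $56\Gamma y$, now gives

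$$\mathbb E[g(y,\tilde d)]\ge B(56\Gamma y)/\Gamma-\epsilon\,\mathbf 1^\top y.$$

This implies the stated form of (6). The upper bounds in Theorems 2 and 3 use Assumption 1 only through Theorem 1. ∎

### A.9. Proof of Proposition 6

Fix a scenario. Let $g^c(y,d)$ be its least total cost of transportation and shortage, and let $g_\tau$ be (1) for the roads with $c_{ij}\le\tau$. We claim that

$$\tfrac12g^c(2y,d)\le\int_0^1g_\tau(y,d)\,d\tau\le g^c(y,d).\tag{14}$$

The cost of any shipment is the integral over $\tau\in(0,1)$ of the demand not served along roads of cost at most $\tau$. This gives the right inequality.

For the left inequality, linear programming duality gives

$$g^c(2y,d)=\max\{d^\top v-2y^\top u:\ u\ge0,\ 0\le v\le\mathbf 1,\ v_j-u_i\le c_{ij}\ \ \forall(i,j)\in\mathcal E\}.$$

For feasible $(u,v)$, put $S_\tau=\{j:v_j>2\tau\}$. Every warehouse joined to $S_\tau$ by a road of cost at most $\tau$ has $u_i>\tau$. Using $S_\tau$ in (1) and integrating gives $\int_0^1g_\tau\,d\tau\ge\frac12d^\top v-y^\top u$. This proves (14).

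Let $B_{\omega,\tau}$ be $B$ for the moments of scenario $\omega$ and its roads of cost at most $\tau$. Consider

$$\min_{y\ge0}\Big\{h^\top y+2\sum_\omega\pi_\omega\int_0^1B_{\omega,\tau}(\rho_\omega\circ y/2)\,d\tau\Big\}.$$

Each integrand changes only at the road costs, so this is a second-order cone program of polynomial size. By the left inequality in (14), its objective bounds the true worst-case cost from above.

Let $y^*$ be a true optimum, take $\epsilon=\eta/4$, and evaluate the objective at $2\Gamma y^*$. Within each scenario, Theorem 1 uses the same distribution for every $\tau$. We may therefore integrate (6) and apply the right inequality in (14). The objective is at most $\frac52\Gamma=2\gamma$ times the optimum. ∎
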